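# The optimal number of examples for learning simple deterministic languages with membership queries

Claude

*Autonomous unpublished manuscript*

**Abstract**  Tajima and Kotani gave an algorithm which learns simple deterministic languages from random examples and membership queries, provided that the distribution satisfies their continuous occurrence condition and the number of rules is known. We remove both assumptions and determine how many examples are needed. For every integer $t\ge1$, a grammar with $n$ nonterminals is learnable under any distribution from $O((n/t+\log(1/\delta))/\varepsilon)$ examples, in time bounded by a polynomial of degree $O(t)$. The hypothesis is a simple deterministic grammar. Conversely, over an alphabet of size $k\ge2$, every learner which asks at most $(nk)^t$ membership queries, where $t\le n/8$, needs this many examples up to a constant factor. The lower bound holds even under continuous occurrence distributions.

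## 1 Introduction

Tajima, Tomita, Wakatsuki and Terada [13] showed that a simple deterministic language can be identified with membership queries from a sample which uses every rule of the target grammar. Random examples supply such a sample if no rule is too rare. Tajima and Kotani [12] replaced a known bound on the rarest rule by a condition on the distribution, called continuous occurrence. Tajima and Kikui [11] later gave another learner, which is again polynomial under a special distribution. Ishizaka's algorithm [8], combined with Angluin's simulation of equivalence queries [2], works under every distribution. However, its hypotheses need not be simple deterministic, and the resulting bound on the number of examples grows with their length.

In this paper, we determine the trade-off between random examples and membership queries. Let the target have $n$ nonterminals and $k$ terminals, and let $\ell$ be the length of the longest example. For any integer $t\geq1$ and any distribution, our learner outputs a simple deterministic grammar after at most

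$$\frac{20}{\varepsilon}\Big(\Big\lfloor\frac nt\Big\rfloor+\ln\frac2\delta\Big)+2$$

examples and $(n+k+\ell+t)^{O(t)}$ membership queries. It is not told the size of the target. The number of examples depends neither on the alphabet nor on the lengths of words.

We also prove a matching lower bound. For words of polynomial length and a budget of $M$ membership queries, ranging from a fixed polynomial up to $(nk)^{n/16}$, the optimal number of examples is

$$\Theta\Big(\frac1\varepsilon\Big(\frac{n\log(nk)}{\log M}+\log\frac1\delta\Big)\Big).$$

The answer is the same with or without the continuous occurrence condition.

The main step is an exact learner for which every counterexample, positive or negative, exposes at least $t$ new nonterminals of the target. For finite automata, a trade-off between equivalence and membership queries was shown by Balcázar et al. [3].

## 2 Preliminaries

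We write $\sigma$ for the empty word and $\Delta$ for symmetric difference. A *simple deterministic grammar* (SDG) is a context-free grammar $G=(N,\Sigma,P,S)$ whose rules have the form $A\to a\beta$ with $a\in\Sigma$, $\beta\in N^*$ and $|\beta|\le2$, and in which $A$ and $a$ determine the rule [9]. Its language is a *simple deterministic language* (SDL).

The symbol $\Rightarrow_G$ denotes a leftmost derivation step, and $L_G(\alpha)$ is the set of terminal words derived from $\alpha\in N^*$. By determinism, derivation trees are unique and $L_G(\alpha)$ is prefix-free. Put $x^{-1}X=\{v\mid xv\in X\}$. If $S\Rightarrow_G^*x\alpha$ with $x\in\Sigma^*$ and $\alpha\in N^*$, then $x$ determines $\alpha$, and $x^{-1}L(G)=L_G(\alpha)$.

An *extended SDG* has no bound on $|\beta|$, and has a nonempty start string in place of $S$. It is converted into an equivalent SDG in polynomial time as follows. Take a nonterminal $\langle\alpha\rangle$ for every nonempty suffix $\alpha$ of the start string or of the string $\beta$ of a rule. For each $\langle X\alpha\rangle$ and each rule $X\to a\beta$, take the rule $\langle X\alpha\rangle\to a\langle\beta\rangle\langle\alpha\rangle$, omitting $\langle\sigma\rangle$. Our algorithms work with extended SDGs and convert them whenever they present a hypothesis.

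From now on, $G$ is the target, $L=L(G)$, $n=|N|$ and $k=|\Sigma|$. The learner knows $\Sigma$. For $W\subseteq L$, let $N(W)$ and $P(W)$ be the sets of nonterminals and rules in the derivation trees of the words of $W$, and put

$$L_W=\{w\in L\mid P(\{w\})\subseteq P(W)\}.$$

These three sets are used only in the analysis.

A *membership query* asks whether a word is in $L$. An *equivalence query* presents an SDG $H$. It is answered by "yes" if $L(H)=L$, and otherwise by an arbitrary *counterexample* in $L(H)\Delta L$. *Examples* are words drawn independently from a distribution $D$ on $\Sigma^*$, labelled by their membership in $L$. The *error* of $H$ is $D(L(H)\Delta L)$. A learner is *PAC* if its output has error at most $\varepsilon$ with probability at least $1-\delta$.

The *occurring probability* of a rule is the total probability of the words of $L$ whose derivations use it. Following [12], $D$ is a *continuous occurrence distribution* if, for every rule whose occurring probability $p$ is not the minimum, some rule has occurring probability strictly between $p/2$ and $p$.

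For a language $X$ and a word $s$, define the prefix-free language

$$X/s=\{u\mid us\in X,\text{ and }u's\notin X\text{ for every proper prefix }u'\text{ of }u\}.$$

The first part of the next lemma is the idea behind Ishizaka's simulation of queries about nonterminals [8].

**Lemma 1**

1. If $X$ is prefix-free, $s\in Y$, and no proper suffix of $s$ is in $Y$, then $(XY)/s=X$.
2. If $\sigma\notin X/s$ and $a\in\Sigma$, then $a^{-1}(X/s)=(a^{-1}X)/s$.

*Proof :* 1. Every $u\in X$ satisfies $us\in XY$. Conversely, if $us=xy$ with $x\in X$ and $y\in Y$, then $|y|\ge|s|$, so $x$ is a prefix of $u$. Hence the prefix-minimal words $u$ with $us\in XY$ are exactly the words of $X$.

2\. The assumption means that $s\notin X$. Thus $au\in X/s$ iff $aus\in X$ and $au's\notin X$ for every proper prefix $u'$ of $u$. □

## 3 The SDL learning algorithm

The starting point of [12] is the following theorem. A finite set $W\subseteq L$ is a *representative sample* if $P(W)=P$.

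**Theorem 2 (Tajima et al. [13], Theorem 6)** Given a representative sample, an SDL can be identified exactly in polynomial time with membership queries. □

We do not use this theorem. We need a stronger statement, which applies to an arbitrary sample and accounts for every error of the hypothesis.

**Definition 3** Let $H$ be an extended SDG with start string $\gamma_0$, in which every nonterminal derives a word. Fix a shortest word $\mathrm{sh}(X)\in L_H(X)$ for each nonterminal $X$, and extend $\mathrm{sh}$ to strings by concatenation. The set of *completions* of $w\in L(H)$ is

$$C_H(w)=\{x\,\mathrm{sh}(\gamma)\mid x\text{ is a prefix of }w,\ \gamma\text{ is a string of nonterminals},\ \gamma_0\Rightarrow_H^*x\gamma\}.$$ □

There are at most $|w|+1$ completions. None is longer than $w$, since the part of $w$ after $x$ belongs to $L_H(\gamma)$.

**Theorem 4** Given a finite nonempty set $W\subseteq L$, one can construct with membership queries, in time polynomial in the total length of $W$, an extended SDG $H$ such that

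- every nonterminal of $H$ derives a subword of a word of $W$,
- $L_W\subseteq L(H)$, and
- every $w\in L(H)\setminus L$ has a completion in $L\setminus L_W$.

Thus an error of either sign leads to a word of $L$ which uses a rule outside $P(W)$. The rest of this section proves Theorem 4. Let $\mu$ be the maximum length of a word in $W$.

**Definition 5** A *position* $p$ is a factorization $w=xv$ of a word $w\in W$. Put $R_p=x^{-1}L$, and let $s_p$ be the shortest suffix of $v$ which belongs to $R_p$. An *interval* $I=[p,q]$ consists of two positions $p\le q$ of the same word. We write $y_I$ for the subword between them, and put

$$K_I=R_p/s_q .$$

A pair of intervals $(I,J)$, possibly from different words, is *admissible* if $y_J\in K_I$. For $J=[p',q']$, the *equation* of the pair is

$$\mathrm{Eq}(I,J):\qquad R_{p'}=K_I\,R_{q'}.$$ □

We write $[p,r]=[p,q][q,r]$ when $p\le q\le r$. An interval $I$ is *empty* if $y_I=\sigma$. Otherwise, $I^-$ denotes $I$ without its first letter. Membership queries suffice to compute $s_p$ and to decide membership in $R_p$ and $K_I$ in polynomial time.

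The algorithm assumes the equation of each admissible pair until it is refuted. A *witness* against an equation $X=Y$ is a word in $X\Delta Y$. We derive equations only by the following four steps, together with symmetry and identities which hold unconditionally. In each step, a witness $e$ against the conclusion gives a witness against a premise.

- From $X=Y$ and $Y=Z$, infer $X=Z$. Here $e$ is itself a witness against one premise.
- From $X=Y$, infer $XZ=YZ$ or $ZX=ZY$. For example, if $e\in XZ\setminus YZ$, write $e=e_1e_2$ with $e_1\in X$ and $e_2\in Z$. Then $e_1\notin Y$.
- From $X=Y$, infer $u^{-1}X=u^{-1}Y$. The witness is $ue$.
- From $X=Y$, infer $X/s=Y/s$. Some prefix $e'$ of $e$ gives a witness $e's$, because membership of these words determines whether $e$ lies in $X/s$ and in $Y/s$.

We call this *tracing back* a witness. Every derivation below has a bounded number of steps, and its languages are built from the $R_p$ and $K_I$ by a bounded number of operations. Hence tracing back takes polynomial time.

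**Lemma 6** The implications below can be derived by these steps.

1. $\mathrm{Eq}(I,J)$ implies $K_J=K_I$.
2. Let $(I,J)$ be admissible, and let $y_I$ and $y_J$ begin with the same letter $a$. Then, unconditionally, $K_{I^-}=a^{-1}K_I$ and $(I^-,J^-)$ is admissible. Moreover, $\mathrm{Eq}(I,J)$ implies $\mathrm{Eq}(I^-,J^-)$.
3. If $I=I_1I_2$, then $\mathrm{Eq}(I,I)$, $\mathrm{Eq}(I_1,I_1)$ and $\mathrm{Eq}(I_2,I_2)$ imply $K_I=K_{I_1}K_{I_2}$.

*Proof :* 1. For $J=[p',q']$, apply $/s_{q'}$ to both sides and use Lemma 1(1).

2\. The prefix-free set $K_I$ contains the nonempty word $y_J$, so $\sigma\notin K_I$. Lemma 1(2) gives $K_{I^-}=a^{-1}K_I$, and admissibility follows. Now apply $a^{-1}$ to both sides of $\mathrm{Eq}(I,J)$.

3\. For $I=[p,r]$, the premises give $K_IR_r=K_{I_1}K_{I_2}R_r$. A product of prefix-free sets is prefix-free, so we may apply $/s_r$ and Lemma 1(1). □

The algorithm keeps a relation $\triangleright$, which initially consists of all admissible pairs. It deletes a pair only when it has a witness against the equation of that pair, and it stores this witness. An interval $I$ is *active* if $I\triangleright I$. The algorithm aims at the following conditions.

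**(C1)** If $I\triangleright J$ and $I\triangleright J'$, then $J\triangleright J'$.

**(C2)** If $I\triangleright J$, and $y_I$ and $y_J$ begin with the same letter, then $I^-\triangleright J^-$.

**(C3)** If $I\triangleright J$ and $I=I_1I_2$, where $I,I_1,I_2$ are active, then $J=J_1J_2$ for some $J_1,J_2$ with $I_1\triangleright J_1$ and $I_2\triangleright J_2$.

Suppose that these hold. By (C1), $I\triangleright J$ implies that $J$ is active, and $\triangleright$ is an equivalence relation on the active intervals. We denote this equivalence by $\approx$, and the class of $I$ by $\bar I$. If $I\approx J$, then $y_I$ and $y_J$ lie in the prefix-free set $K_I$, so both are empty or both are nonempty. By (C2), every final part of an active interval is active.

An *atom* is a nonempty active interval which has no nonempty proper initial part that is active. Atoms play the role of the prime prefix codes in [4]. A nonempty active interval has a unique factorization $I=I_1I_2$ in which $I_1$ is an atom. Define

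$$\varphi(I)=\bar I_1\,\varphi(I_2),$$

with $\varphi(I)=\sigma$ when $I$ is empty.

The grammar $H$ has the classes of atoms as its nonterminals. For every atom $I$, with first letter $a$, it has the rule

$$\bar I\to a\,\varphi(I^-).$$

Its start string is $\varphi(I_0)$, where $I_0$ spans a whole word of $W$. The next lemma shows that this is well defined.

**Lemma 7** Suppose that (C1)–(C3) hold.

1. If $I\approx J$, then $\varphi(I)=\varphi(J)$. If $I=I_1I_2$ and all three intervals are active, then $\varphi(I)=\varphi(I_1)\varphi(I_2)$.
2. The rules of $H$ are deterministic. If $I$ is active and has first letter $a$, then $\varphi(I)\Rightarrow_Ha\,\varphi(I^-)$. Hence $y_I\in L_H(\varphi(I))$ for every active $I$.
3. Let $I$ be spanned by a node with label $A$ in the derivation tree of a word of $W$. Then $I$ is active, $K_I=L_G(A)$, and $\varphi(I)$ is a nonempty string which depends only on $A$. We denote it by $\varphi(A)$, and extend $\varphi$ to $N(W)^*$ by concatenation.
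4. If $A\to a\beta$ is in $P(W)$, then $\varphi(A)\Rightarrow_Ha\,\varphi(\beta)$.

*Proof :* 1. An interval $J$ equivalent to an atom $I$ is an atom. Otherwise $J$ would split into two nonempty active intervals, and (C3) would split $I$ in the same way.

Now let $I\approx J$ be nonempty, and write $I=I_1I_2$ with $I_1$ an atom. By (C3), $J=J_1J_2$ with $J_1\approx I_1$ and $J_2\approx I_2$. Then $J_1$ is an atom, and the first claim follows by induction on $|y_I|$. The second follows by induction on $|y_{I_1}|$, since a nonempty active initial part of $I$ has the same first atom as $I$.

2\. Equivalent atoms with the same first letter give the same rule, by (C2) and part 1. If $I=I_1I_2$ with $I_1$ an atom, then

$$\varphi(I)\Rightarrow_Ha\,\varphi(I_1^-)\varphi(I_2)=a\,\varphi(I^-).$$

3\. Let $I=[p,q]$. The leftmost derivation has a nonterminal string $A\alpha$ at $p$ and the string $\alpha$ at $q$. Hence $R_p=L_G(A)R_q$, and Lemma 1(1) gives $K_I=L_G(A)$. If $J$ is also spanned by a node with label $A$, possibly the same node, then $(I,J)$ is admissible and its equation is true. This pair is never deleted, so $I\approx J$. Finally, $I$ is nonempty, and so is $\varphi(I)$.

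4\. Let $I$ be spanned by a node at which the rule is used. Then $I^-$ is the concatenation of the intervals of its nonterminal children. Apply parts 1–3. □

The last condition is examined only when (C1)–(C3) hold.

**(C4)** For every nonempty active interval $I$, the set $K_I$ contains $\mathrm{sh}(\varphi(I))$, and it contains $b\,\mathrm{sh}(\gamma)$ for every step $\varphi(I)\Rightarrow_Hb\gamma$.

By Lemma 7(2), the first of these words has length at most $\mu$. Every right-hand side of $H$ derives a word of length at most $\mu$, so the others have length at most $2\mu$. Thus all four conditions can be checked in polynomial time.

**Lemma 8** Let $\lambda\ge2\mu$ bound the lengths of the stored witnesses. If one of (C1)–(C4) fails, then one can find a pair in $\triangleright$ and a witness of length at most $\lambda+2\mu$ against its equation, in time polynomial in $|W|$ and $\lambda$.

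*Proof :* In each case, we find a witness against an equation derived from equations of pairs in $\triangleright$, and trace it back.

*(C1) fails.* By Lemma 6(1), $\mathrm{Eq}(I,J)$ gives $K_I=K_J$. If $(J,J')$ is not admissible, then $y_{J'}\in K_I\setminus K_J$ is a witness against this equation. Otherwise $(J,J')$ has been deleted, so we have a stored witness against $\mathrm{Eq}(J,J')$. That equation follows from $K_I=K_J$ and $\mathrm{Eq}(I,J')$.

*(C2) fails.* By Lemma 6(2), the pair $(I^-,J^-)$ is admissible, so it has a stored witness. Its equation follows from $\mathrm{Eq}(I,J)$.

*(C3) fails.* Lemma 6(3) gives $K_I=K_{I_1}K_{I_2}$. If $y_J\notin K_{I_1}K_{I_2}$, then $y_J$ is a witness against this equation. Otherwise, split $J$ into $J_1=[p',q']$ and $J_2=[q',r']$ with $y_{J_1}\in K_{I_1}$ and $y_{J_2}\in K_{I_2}$. Both $(I_1,J_1)$ and $(I_2,J_2)$ are admissible, so one of them has been deleted and has a stored witness.

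It remains to derive both of their equations. From $\mathrm{Eq}(I,J)$ we obtain

$$R_{p'}=K_{I_1}K_{I_2}R_{r'}.$$

Apply $y_{J_1}^{-1}$ to both sides. Since $K_{I_1}$ is prefix-free and contains $y_{J_1}$, the result is $R_{q'}=K_{I_2}R_{r'}$, which is $\mathrm{Eq}(I_2,J_2)$. Substituting it in the displayed equation gives $\mathrm{Eq}(I_1,J_1)$.

*(C4) fails.* We have an active interval $I$ and a word $u\in L_H(\varphi(I))\setminus K_I$ with $|u|\le2\mu$. Any such $I$ is nonempty, because an empty active interval has $\sigma\in K_I$. We descend through the derivation of $u$, as in the diagnosis procedure of [8].

- Suppose that $I$ is not an atom. Write $I=I_1I_2$ with $I_1$ an atom, and $u=u_1u_2$ with $u_i\in L_H(\varphi(I_i))$. If $u_i\notin K_{I_i}$ for some $i$, continue with $(I_i,u_i)$. Otherwise $u$ is a witness against the conclusion of Lemma 6(3).
- Suppose that $I$ is an atom, and let $u=bu'$. The first rule of the derivation comes from an atom $J\approx I$ with first letter $b$, and $u'\in L_H(\varphi(J^-))$. If $u'\notin K_{J^-}$, continue with $(J^-,u')$. Otherwise $u\in K_J$ by Lemma 6(2). Then $u$ is a witness against $K_I=K_J$, which follows from $\mathrm{Eq}(I,J)$.

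Each continuation shortens the word, so the descent ends with a witness.

In every case the starting witness has length at most $\lambda$. Tracing it back passes through at most one left quotient and at most one operation $/s$. Each adds at most $\mu$ letters, and the other steps add none. □

The construction is shown in Fig. 1.

```
Algorithm1
INPUT  : a finite nonempty subset W of L;
OUTPUT : an extended SDG H;
begin
    let ▷ be the set of all admissible pairs;
    while (one of (C1)-(C4) fails) do
        find a pair in ▷ and a witness by Lemma 8;
        delete the pair and store the witness;
    output the grammar H defined by ▷;
end.
```

Figure 1: Construction of a grammar from an arbitrary positive sample

*Proof of Theorem 4 :* There are $\nu\le|W|(\mu+1)^2$ intervals, and hence at most $\nu^2$ deletions. By Lemma 8, every witness has length at most $2\mu(\nu^2+1)$. Thus Algorithm1 stops in polynomial time, with (C1)–(C4) satisfied. Each nonterminal $\bar I$ derives $y_I$, by Lemma 7(2).

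The start string of $H$ is $\varphi(S)$. By Lemma 7(4),

$$S\Rightarrow_G^*x\alpha\ \text{ using only rules of }P(W)\quad\text{implies}\quad\varphi(S)\Rightarrow_H^*x\,\varphi(\alpha).\tag{1}$$

Taking $\alpha=\sigma$ gives $L_W\subseteq L(H)$.

Let $w\in L(H)\setminus L$. Let $x$ be the longest prefix of $w$ which has a derivation $S\Rightarrow_G^*x\alpha$ using only rules of $P(W)$. Here $\alpha\in N(W)^*$. If $x=w$, then (1) and the determinism of $H$ give $\varphi(\alpha)=\sigma$. This forces $\alpha=\sigma$ and $w\in L$, a contradiction.

Hence $x$ is followed in $w$ by a letter $b$. Since $H$ generates $w$, (1) shows that $\alpha=A\alpha'$ for some $A$, and that there is a step $\varphi(A)\Rightarrow_Hb\gamma$. Consider the completion

$$w'=x\,b\,\mathrm{sh}(\gamma)\,\mathrm{sh}(\varphi(\alpha'))\in C_H(w).$$

By (C4) and Lemma 7(3), we have $b\,\mathrm{sh}(\gamma)\in L_G(A)$, and $\mathrm{sh}(\varphi(B))\in L_G(B)$ for every symbol $B$ of $\alpha'$. Therefore $w'\in L$, and its derivation uses a rule $A\to b\beta$. By the choice of $x$, this rule is not in $P(W)$. Thus $w'\notin L_W$. □

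## 4 A setting without restrictions on the distribution

The result which we improve is the following.

**Theorem 9 (Tajima and Kotani [12], Theorem 5)** If $D$ is a continuous occurrence distribution and the learner is given $\varepsilon$, $\delta$ and $|P|$, then SDLs are PAC learnable in polynomial time from examples and membership queries. □

To save examples, we enlarge the sample by membership queries before running Algorithm1. The enlargement is a grammatical analogue of the one-letter extensions in [1] and of testing an automaton for a bounded number of extra states [5].

**Definition 10** Let $E$ be a finite set of words. The *basic words* are $\sigma$, the letters of $\Sigma$ and the subwords of the words of $E$. The set $\mathrm{Sp}_t(E)$ consists of the words which can be computed by at most $4t$ concatenations, where each concatenation joins two words that are basic or have already been computed. A word may be used more than once. □

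Suppose that the words of $E$ have length at most $\ell$, where $\ell\ge1$. Then $\mathrm{Sp}_t(E)$ can be listed by trying at most $(|E|\ell^2+k+1+4t)^{8t}$ computations, and its words have length at most $16^t\ell$.

**Lemma 11** Let $E\subseteq L$ and $W=\mathrm{Sp}_t(E)\cap L$. The derivation tree of every word of $L\setminus L_W$ contains at least $t$ distinct nonterminals outside $N(E)$.

*Proof :* Let the tree of $w\in L$ contain at most $t-1$ distinct nonterminals outside $N(E)$, and call them *new*. We show that $w\in L_W$.

For each nonterminal $B$ in this tree, we choose terminal words $x_B,y_B,z_B$ such that $y_B\in L_G(B)$ and $x_BBz_B$ is a sentential form of $G$. If $B\in N(E)$, we take basic words from an occurrence of $B$ in the tree of a word of $E$.

For a new $B$, take an occurrence of minimum height in the tree of $w$. If its rule is $B\to bCC'$, put $y_B=b\,y_Cy_{C'}$, and treat shorter rules in the same way. The definition is well founded, since $C$ and $C'$ have occurrences of smaller height. It costs at most two concatenations.

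If $S$ is new, put $x_S=z_S=\sigma$. For any other new $B$, take an occurrence of minimum depth. According as the rule at its parent is $A\to bB$, $A\to bBC$ or $A\to bCB$, put

$$(x_B,z_B)=(x_Ab,\ z_A),\qquad(x_Ab,\ y_Cz_A)\qquad\text{or}\qquad(x_Ab\,y_C,\ z_A).$$

This is well founded, since $A$ has an occurrence of smaller depth. It also costs at most two concatenations.

All these words are therefore computed by at most $4(t-1)$ concatenations in total. Let $A\to aBC$ be a rule used by $w$. Four more concatenations give $x_Aa\,y_By_Cz_A$, a word of $L$ whose unique derivation tree uses this rule. Shorter rules are treated in the same way. Hence $P(\{w\})\subseteq P(W)$. □

Fig. 2 shows the resulting exact learner.

```
Algorithm2
INPUT  : an integer t ≥ 1;
OUTPUT : an SDG which generates L;
begin
    E := ∅;
    repeat
        W := Sp_t(E) ∩ L;
        if (W = ∅) then let H be a grammar with no rules
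        else H := Algorithm1(W);
        ask an equivalence query with H;
        if (the answer is "yes") then output H and stop;
        let w be the counterexample;
        if (w ∈ L) then E := E ∪ {w}
        else E := E ∪ (C_H(w) ∩ L);
    forever
end.
```

Figure 2: Exact learning from at most $n/t$ counterexamples

**Theorem 12** Algorithm2 receives at most $\lfloor n/t\rfloor$ counterexamples and outputs an SDG for $L$. At every moment, the time it has used is at most $(n+k+\ell+t)^{O(t)}$, where $\ell\geq 1$ bounds the lengths of the counterexamples received so far.

*Proof :* By Theorem 4, a positive counterexample is in $L\setminus L_W$, and a negative counterexample has a completion in $L\setminus L_W$. If $W=\emptyset$, then $L_W=\emptyset$ and every counterexample is positive, so the same conclusion holds.

By Lemma 11, each counterexample therefore increases $|N(E)|$ by at least $t$. This can happen at most $\lfloor n/t\rfloor$ times.

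Each counterexample adds at most $\ell+1$ words to $E$, all of length at most $\ell$. Hence $|E|\le n(\ell+1)$. The time bound follows from the estimate after Definition 10 and from Theorem 4. □

Testing each hypothesis separately, as in [2, 12], would lose more than a constant factor in the number of examples. In Fig. 3 we use instead Littlestone's conversion of on-line learners [10], with a stopping rule which does not refer to $n$.

```
Algorithm3
INPUT  : ε, δ, t;
OUTPUT : a hypothesis SDG;
begin
    run Algorithm2 until it presents its first hypothesis H_0;
    i := 0;  f := 0;
    repeat
        draw an example w;  i := i + 1;
        if (H_f misclassifies w) then
            give w to Algorithm2 as a counterexample;
            f := f + 1;
            let H_f be its next hypothesis;
    until (i ≥ (8/ε)(f + ln(2/δ)));
    draw m' = ⌈(12/ε) ln(2(f+1)/δ)⌉ new examples;
    output one of H_0, ..., H_f with the fewest errors on them;
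end.
```

Figure 3: PAC learning of SDLs under an arbitrary distribution

**Theorem 13** For every integer $t\ge1$, all $0<\varepsilon,\delta<1$, every target SDG and every distribution, Algorithm3 satisfies the following.

- It is PAC, and its hypothesis is an SDG.
- It draws at most $\frac{20}{\varepsilon}\big(\lfloor n/t\rfloor+\ln\frac2\delta\big)+2$ examples.
- It asks at most $(n+k+\ell+t)^{O(t)}$ membership queries, where $\ell$ is the length of the longest example.
- It runs in time $(n+k+\ell+t)^{O(t)}\cdot\mathrm{poly}(1/\varepsilon,\log(2/\delta))$.

*Proof :* By Theorem 12, we always have $f\le\lfloor n/t\rfloor$. Together with $\ln(f+1)\le f$, this gives the bound on the number of examples. The bounds on queries and time also follow from Theorem 12.

Let $e_j$ be the error of the hypothesis held just before the $j$-th example of the loop. Let $Z_j$ be $1$ if that example is misclassified, and $0$ otherwise. Given the past, the expectation of $\exp(-Z_j)$ is

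$$1-(1-\exp(-1))\,e_j\le\exp(-e_j/2).$$

Hence $Y_i=\exp\big(\sum_{j\le i}(e_j/2-Z_j)\big)$ is a nonnegative supermartingale with $Y_0=1$.

The loop ends at a bounded stopping time $T$, so $Y_T$ has expectation at most $1$. By Markov's inequality, with probability at least $1-\delta/2$ we have $Y_T\le2/\delta$, and then

$$\sum_{j\le T}e_j\le2\Big(f+\ln\frac2\delta\Big)\le\frac{\varepsilon T}4.$$

In this event, one of $H_0,\dots,H_f$ has error at most $\varepsilon/4$.

Now condition on the outcome of the loop, and apply the Chernoff bounds to the $m'$ new examples. A hypothesis with error at most $\varepsilon/4$ makes at least $\varepsilon m'/2$ mistakes with probability at most $\exp(-\varepsilon m'/12)$. A hypothesis with error greater than $\varepsilon$ makes at most $\varepsilon m'/2$ mistakes with probability at most $\exp(-\varepsilon m'/8)$. Over the $f+1$ hypotheses, these events have total probability at most $\delta/2$. Thus the output has error at most $\varepsilon$ with probability at least $1-\delta$. □

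For every fixed $t$, this is a polynomial time algorithm which needs neither continuous occurrence nor $|P|$.

## 5 A lower bound on the number of examples

We now show that Theorem 13 is optimal, even in the setting of Theorem 9. The proof combines hidden words, as in [1], with the rare-event distributions of [6]. Eisenberg and Rivest [7] proved lower bounds of order $\log(1/\delta)/\varepsilon$ in the presence of membership queries for other classes.

**Theorem 14** Let $k\ge2$, $t\ge1$ and $n\ge8t$ be integers, and let $0<\varepsilon\le1/12$ and $0<\delta\le1/8$. Suppose that a learner

- draws at most $m$ examples and asks at most $(nk)^t$ membership queries, and
- is PAC for every SDG with at most $n$ nonterminals over $k$ terminals, under every continuous occurrence distribution on words of length at most $n^2$.

Then

$$m\ge\frac1{12\varepsilon}\max\Big\{\frac n{32t},\ \ln\frac1{4\delta}\Big\}.$$

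The learner may be randomized, may be told $|N|$ and $|P|$, may use unlimited time, and may output any language.

*Proof :* Put $M=(nk)^t$, $h=\lfloor n/2\rfloor$, $s=2t+1$ and $r=\lfloor n/(8t)\rfloor\ge n/(16t)$. Fix two letters $a\ne b$, and let

$$V=\{c_1a^{e_1}b\cdots c_sa^{e_s}b\mid c_j\in\Sigma,\ 0\le e_j<h\}.$$

A word of $V$ determines its $c_j$ and $e_j$. Since $kh\ge8$ and $(kh)^2\ge nk$, we have $|V|=(kh)^{2t+1}\ge8M$.

*The targets.* Independently for $i=1,\dots,r$, choose a uniformly random ordered pair $(v_i,v_i')$ of distinct words of $V$. Let $c_{ij}$ and $e_{ij}$ be the parameters of $v_i$. The grammar has start symbol $S_1$ and the rules

$$\begin{aligned}
&B_0\to b, && B_e\to aB_{e-1}\quad(1\le e<h),\\
&S_i\to bS_{i+1}\quad(i<r), && S_r\to bB_{h-1},\\
&S_i\to aT_{i,1}, && T_{i,j}\to c_{ij}B_{e_{ij}}T_{i,j+1}\quad(1\le j\le s),
\end{aligned}$$

where $T_{i,s+1}$ is omitted. It has $h+r(s+1)\le n$ nonterminals. The numbers of nonterminals and rules do not depend on the random choices.

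Its language consists of $w_0=b^ra^{h-1}b$ and the words $w_i=b^{i-1}av_i$ for $1\le i\le r$. The words $w_i'=b^{i-1}av_i'$ are not in the language. All these words have length at most $r+s(h+1)\le n^2$. We call $b^{i-1}aV$ the $i$-th *block*. The blocks are disjoint, and none contains $w_0$ or $\sigma$.

*The distribution.* Put $\eta=3\varepsilon/r$. Give probability $\eta$ to each $w_i$ and each $w_i'$ with $i\ge1$, and probability $3\eta/2$ to $w_0$. These sum to at most $10.5\,\varepsilon<1$. Give the remaining probability to $\sigma$.

Every rule is used by some word, and the minimum occurring probability is $\eta$. The rules of $S_r,\dots,S_1$ which read $b$ have probabilities $\frac32\eta,\frac52\eta,\dots,(r+\frac12)\eta$. No rule has probability above $(r+\frac32)\eta$.

Consider a rule with probability $p>\eta$. If $p\le\frac32\eta$, then $p/2<\eta<p$. Otherwise, let $p'$ be the largest value in the above list which is less than $p$. Then $p\le p'+\eta<2p'$. So this is a continuous occurrence distribution.

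*The probability of failure.* We may give the learner all $m$ examples in advance. Generate each one by first drawing its name among $\sigma,w_0,w_1,w_1',\dots,w_r,w_r'$. The names are independent of the pairs $(v_i,v_i')$. Let $U$ be the set of indices of the blocks which contain no example, and let $F$ be the event $|U|\ge r/2$.

Fix names for which $F$ holds. Fix also the learner's random choices and the pairs with $i\notin U$. Simulate the learner for at most $M$ queries, answering "no" inside the blocks indexed by $U$ and correctly elsewhere. This simulation does not depend on the pairs with $i\in U$.

Call a choice of these remaining pairs *hidden* if no query of the simulation equals $w_i$ or $w_i'$ with $i\in U$. A choice is hidden with probability at least $1-2M/|V|\ge1/2$. For every hidden choice, the actual run is the simulated one, so the output is the same.

Exchanging $v_i$ and $v_i'$ for all $i\in U$ is an involution on the hidden choices. It preserves the distribution on words and reverses the labels of $2|U|$ words of probability $\eta$ each. The errors of the output for the two targets therefore sum to at least $2|U|\eta\ge3\varepsilon$, and one of them exceeds $\varepsilon$. Hence the learner fails on at least half of the hidden choices. Averaging gives

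$$\delta\ge\Pr(F)/4.$$

An example falls in some block with probability $2r\eta=6\varepsilon\le1/2$. Thus $\Pr(F)\ge(1-6\varepsilon)^m\ge\exp(-12\varepsilon m)$, which gives $12\varepsilon m\ge\ln(1/(4\delta))$.

Also, Markov's inequality gives $1-\Pr(F)\le12\varepsilon m/r$. Since $\Pr(F)\le4\delta\le1/2$, we obtain $12\varepsilon m\ge r/2\ge n/(32t)$. □

**Corollary 15** There is a constant $c\ge1$ with the following property. Let $k\ge2$, $\varepsilon\le1/12$, $\delta\le1/8$ and $(nk)^c\le M\le(nk)^{n/16}$. Consider PAC learning of SDGs with at most $n$ nonterminals, using at most $M$ membership queries, under distributions on words of length at most $n^2$. The optimal number of examples is

$$\Theta\Big(\frac1\varepsilon\Big(\frac{n\log(nk)}{\log M}+\log\frac1\delta\Big)\Big).$$

This holds both for arbitrary distributions and for continuous occurrence distributions. It is attained with SDG hypotheses in time polynomial in $M$, $1/\varepsilon$ and $\log(1/\delta)$.

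*Proof :* Put $\tau=\log M/\log(nk)$. Choose $c$ so that Algorithm3 asks at most $(nk)^{ct}$ queries whenever $\ell\le n^2$ and $t\le n$. For the upper bound, apply Theorem 13 with $t=\lfloor\tau/c\rfloor\ge\tau/(2c)$. For the lower bound, apply Theorem 14 with $t=\lceil\tau\rceil\le2\tau\le n/8$, and note that $\ln(1/(4\delta))\ge\frac13\ln(1/\delta)$. □

The same proof applies when $n^2$ is replaced by any larger fixed polynomial in $n$ and $k$. Only the constants change.

## 6 Conclusions

We have shown that SDLs are PAC learnable by SDGs under every distribution from $O((n/t+\log(1/\delta))/\varepsilon)$ examples, in polynomial time for each fixed $t$ and without knowledge of the size of the target. The underlying exact learner needs at most $\lfloor n/t\rfloor$ counterexamples. In the range of Corollary 15, the trade-off between examples and membership queries is optimal up to a constant factor, and the continuous occurrence condition does not improve it.

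The optimal trade-off is not determined here for budgets below $(nk)^c$, or for words of superpolynomial length. In the latter case the number of examples in Theorem 13 is unchanged, but our query bound contains the factor $\ell^{O(t)}$.

## References

[1] D. Angluin. A note on the number of queries needed to identify regular languages. *Information and Control* 51:76–87, 1981.

[2] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation* 75:87–106, 1987.

[3] J. L. Balcázar, J. Díaz, R. Gavaldà and O. Watanabe. The query complexity of learning DFA. *New Generation Computing* 12:337–358, 1994.

[4] C. Bastien, J. Czyzowicz, W. Fraczak and W. Rytter. Prime normal form and equivalence of simple grammars. *Proc. CIAA 2005*, LNCS 3845, 2006.

[5] T. S. Chow. Testing software design modeled by finite-state machines. *IEEE Trans. on Software Engineering* 4:178–187, 1978.

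[6] A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation* 82:247–261, 1989.

[7] B. Eisenberg and R. L. Rivest. On the sample complexity of PAC-learning using random and chosen examples. *Proc. COLT*, 1990.

[8] H. Ishizaka. Polynomial time learnability of simple deterministic languages. *Machine Learning* 5:151–164, 1990.

[9] A. J. Korenjak and J. E. Hopcroft. Simple deterministic languages. *Proc. IEEE 7th Annu. Symp. on Switching and Automata Theory* 36–46, 1966.

[10] N. Littlestone. From on-line to batch learning. *Proc. COLT* 269–284, 1989.

[11] Y. Tajima and G. Kikui. An example distribution for probabilistic query learning of simple deterministic languages. *Proc. ICGI*, PMLR 34:182–192, 2014.

[12] Y. Tajima and Y. Kotani. A restricted sample distribution of simple deterministic languages and its learnability. *IPSJ SIG Technical Report* 2005-MPS-55(11), 2005.

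[13] Y. Tajima, E. Tomita, M. Wakatsuki and M. Terada. Polynomial time learning of simple deterministic languages via queries and a representative sample. *Theoretical Computer Science* 329:203–221, 2004.
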